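\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Pb{\mathbb P}
\def\Pq{\mathsf P}
\def\Eq{\mathsf E}
\def\1{\mathbf 1}
\def\eps{\varepsilon}
\def\Qc{\mathcal Q}
\def\Ploss{P_\mathrm{loss}}
\def\Punst{P_\mathrm{unst}}
\def\supp{\operatorname{supp}}

\begin{document}

\title{Light-traffic loss and critical data rate in\\
interference-limited Poisson-Voronoi networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a static Poisson-Voronoi downlink in the plane with Rayleigh
fading, bounded or singular power-law attenuation and no noise, where
failed packets are buffered and retransmitted. We analyze the exact
interacting buffers, without a mean-field approximation, as the data
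rate $p$ tends to zero. With large buffers, loss is governed by rare
groups of links which keep each other jammed. For one link per cell
we find the logarithmic asymptotics of the loss probability in closed
form, uniformly in the buffer size. For a Poisson population of links
with infinite buffers, the loss probability and the fraction of
unstable links are $p^{\alpha+o(1)}$, where $\alpha$ solves a geometric
variational problem and has explicit bounds. In both cases we obtain,
on the logarithmic scale, the critical data rate of a large region.
With sufficiently many links per cell and small $p$, every positive
buffer size loses more packets than no retransmission at all.
\end{abstract}

\section{Introduction}

Kaj and Morozova \cite{KM2023} ask at which data rates a cellular
network with retransmissions can operate in the long run, and how much
reliability a buffer of size $K$ provides. They replace the interfering
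buffers by independent indicators and average over node positions. The
result is a critical rate $p_c>0$, below which infinite buffers lose
nothing, and a light-traffic loss probability of order $p^{2K}$. We
study the same questions for the network itself, where nodes stay in
place and every buffer reacts to the others. Our concern is the regime
of small loss, which is the one relevant to ultrareliable communication.

The stability of interacting buffers is a classical problem for slotted
ALOHA \cite{TM1979,RE1988,S1994}, with explicit solutions only in special
cases. For static Poisson networks, Zhong, Haenggi, Quek and Zhang
\cite{ZHQZ2016} observed that some links are unstable at every positive
rate. They asked for the $\epsilon$-stability region, the set of rates at
which the unstable fraction is at most $\epsilon$, and derived separate
sufficient and necessary conditions. Bounds and an approximation for the
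cellular downlink appear in \cite{LBM2022}. A widely used alternative
keeps the geometry static but treats the buffers as independent
\cite{YQ2018,YQP2020}, and the tutorial \cite{L2021} reports that the
neglected correlations are weak in the downlink. Rigorous results for
related dynamics concern queues on a grid \cite{SBF2019} and a single
uplink cell \cite{AAB2019}. To our knowledge, the rate at which the loss
or the unstable fraction vanishes has not been determined for the exact
dynamics of a static Poisson cellular network.

\subsection{Cores in Poisson-Voronoi models}

We work in the plane, with attenuation $1/(\kappa+r^\beta)$,
$\kappa\ge0$, $\beta>2$, independent Rayleigh fading, threshold $T>0$ and
no noise. A link transmits in every slot in which it has a packet. Call
a finite group of links a \emph{core} if the interference from the group
alone makes the success probability of each member small. If this
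probability is below the data rate $p$, then a single burst of arrivals
may jam the group for good. We prove a converse, which says that a link
with no such group nearby performs well whatever the rest of the network
does. The queueing problem thus reduces to finding the most likely way
for a Poisson-Voronoi tessellation to produce a core.

If each cell has one link, the answer is explicit. As $p\to0$,
uniformly in $1\le K\le\infty$,
\begin{equation}\label{eq:intro}
 \frac{\ln\Ploss}{\ln p}\sim
 \min\Big\{K+1,\ \frac{c_\kappa\ln\ln(1/p)}{\ln(1+T)}\Big\},
\end{equation}
where $c_0=2$ and $c_\kappa=1$ for $\kappa>0$ (Theorem
\ref{thm:single}). For $\kappa=0$ the constant comes from the probability
that random points are in convex position.

If, as in \cite{KM2023}, the users are Poisson with $w$ links per cell on
average, then the loss for large $K$ is $p^{\alpha+o(1)}$ (Theorem
\ref{thm:multi}). The exponent is given by a variational formula, and
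$0<\alpha\le\ln(1+4/w)/\ln(1+T)$. With infinite buffers, the largest rate
at which all links in a region of $n$ cells are stable is
$n^{-1/\alpha+o(1)}$ in probability. If $(1+4/w)^2<1+T$, then for small
$p$ retransmission increases the loss, whatever the buffer size.

These results are on the logarithmic scale. In the second model we
identify the exponent when $K+1\le\alpha$, when $K\to\infty$ and when
$K=\infty$; for the remaining fixed $K$ we obtain only bounds. Uniqueness
of the stationary regime is neither assumed nor proved.

Several ingredients are borrowed. Cores are a weighted form of the graph
cores of Seidman \cite{S1983}, comparison with saturated links goes back
to \cite{TM1979,RE1988}, and the jamming of a group resembles the
bistability of ALOHA \cite{CH1975}. The dominance of rare regions is
familiar from disordered spin systems \cite{G1969}.

\section{Network model}

\subsection{Cells and links}

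The base stations form a Poisson process of unit intensity in $\R^2$. A
link $i$ consists of a user $y_i$ and its nearest base station $x_i$, and
has length $r_i=|y_i-x_i|$. Positions do not change with time.

\paragraph{Single-link model}
Each base station has one user. Given the base stations, the users are
independent and uniform in their Voronoi cells.

\paragraph{Multi-link model}
The users form an independent Poisson process of intensity $w>0$. Each
has its own link and buffer. Links in the same cell may transmit
simultaneously and do not interfere with each other. This is the system
which is approximated in \cite{KM2023}.

The \emph{anchor} $z_i$ of a link is $x_i$ in the first model and $y_i$
in the second. The anchors form a Poisson process of intensity
$\lambda=1$ or $\lambda=w$. The Palm measure $\Pb^0$ is obtained by adding
an anchor at the origin, which defines the typical link $0$; see
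\cite{LP2017} for Palm calculus. We write $D(z,r)$ for an open disc.

\subsection{Signal to interference ratio and buffers}

Let $a(r)=1/(\kappa+r^\beta)$ with $\kappa\ge0$ and $\beta>2$. Up to
normalization this is the family used in \cite{KM2023}. If $\Qc_n$ is the
set of busy links in slot $n$, then $i\in\Qc_n$ succeeds when
\[
 G_{ii,n}\,a(r_i)>T\sum_{j\in\Qc_n:\,x_j\ne x_i}G_{ij,n}\,a(|y_i-x_j|),
\]
where the $G_{ij,n}$ are i.i.d.\ exponential. Introduce the weights
\[
 J_{ij}=\ln\Big(1+T\,\frac{a(|y_i-x_j|)}{a(r_i)}\Big)\1_{\{x_j\ne x_i\}},
 \quad J_i(S)=\sum_{j\in S}J_{ij}.
\]
Given $\Qc_n$, the busy links succeed independently with probabilities
$e^{-J_i(\Qc_n)}$. The total weights $W_i=\sum_jJ_{ij}$ are almost surely
finite, by Lemma \ref{lem:local} below. Since $|y_i-x_j|\ge r_i$, we have
\[
 J_{ij}\le J:=\ln(1+T),
\]
and $J_{ij}$ is smallest for $\kappa=0$. If
$\varrho\ge\max(r_i,\kappa^{1/\beta})$, then
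$J_{ij}\le2T(\varrho/|y_i-x_j|)^\beta$. Hence, with $C=C(T,\beta)$,
\begin{equation}\label{eq:decay}
 J_{ij}\le C(1+|u-v|/\varrho)^{-\beta}
\end{equation}
whenever $|u-y_i|\le2\varrho$ and $|v-x_j|\le2\varrho$.

The arrivals $A_{i,n}$ are independent $\mathrm{Bin}(1,p)$, and we put
\[
 \Lambda=\ln(1/p).
\]
Link $i$ has buffer content $B_{i,n}\le K$, where $1\le K\le\infty$, and
is busy in slot $n$ if $B_{i,n-1}+A_{i,n}\ge1$. With independent uniform
variables $U_{i,n}$, the buffer recursion of \cite{KM2023} reads
\begin{equation}\label{eq:rec}
\begin{split}
 B_{i,n}&=\min(B_{i,n-1}+A_{i,n},K)-Z_{i,n},\\
 Z_{i,n}&=\1\{i\in\Qc_n,\ U_{i,n}\le e^{-J_i(\Qc_n)}\}.
\end{split}
\end{equation}
By induction, buffer contents and busy sets are nondecreasing in $K$, the
arrivals, the weights and the initial state.

\subsection{Loss and stability}

Let $\Pq$ and $\Eq$ refer to the dynamics for given node positions. The
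long-run fraction of packets which link $i$ fails to deliver is
\[
 \ell_i=\limsup_{n\to\infty}\Big(1-\frac1{pn}\sum_{t=1}^n\Eq Z_{i,t}\Big).
\]
For $K<\infty$, (\ref{eq:rec}) shows that $\ell_i$ is the upper limit of
the time averages of $\Pq(B_{i,t}=K)$. For $K=\infty$ we call the link
\emph{stable} if $(B_{i,n})_{n\ge0}$ is tight. In that case
$\Eq B_{i,n}=o(n)$, so $\ell_i=0$. The performance measures are
\[
 \Ploss(p,K)=\E^0\ell_0,\quad
 \Punst(p)=\Pb^0(\text{link $0$ is not stable}).
\]
For definiteness the buffers start empty. All bounds below also hold for
arbitrary finite initial contents, and with $\liminf$ in the definition
of $\ell_i$.

\section{Performance for fixed node positions}

In this section, ``for small $p$'' is uniform in the node positions and
in $K$.

\subsection{Links in a core}

A finite nonempty set $S$ of links is a \emph{$\theta$-core} if
$J_i(S)\ge\theta$ for every $i\in S$.

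\begin{lemma}\label{lem:core}
1) If $K=\infty$ and $\theta>\Lambda$, then no link in a $\theta$-core is
stable.

2) Fix $\eta\in(0,1)$ and $C_0>0$, and put
$K_0=\lceil2C_0J/\eta^2\rceil$. For small $p$ and $K\ge K_0$, every link in
a $(1+2\eta)\Lambda$-core with at most $C_0\Lambda$ links has
$\ell_i\ge1/2$.

3) For each $\eta>0$ there is $\eps>0$ such that the following holds for
small $p$ and all $K\ge1$. Let $S$ consist of $N\ge(2+\eta)\Lambda/J$
links, and suppose that for each $i\in S$ we have $J_{ij}\ge J-\eps$ for
all but at most $\eps N$ links $j\in S$. Then $\ell_i\ge1/2$ for
$i\in S$.
\end{lemma}

\begin{proof}
1) Let $S$ be the core, and let $E_n$ be the event that
\[
 \sum_{s=n}^t\big(A_{i,s}-\1\{U_{i,s}\le e^{-\theta}\}\big)\ge1
 \quad\text{for all } t\ge n,\ i\in S.
\]
These finitely many independent random walks have positive drift. Thus
$\Pq(E_n)>0$, and by ergodicity some $E_n$ occurs almost surely. On $E_n$,
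induction on $t$ shows that all of $S$ is busy from slot $n$ on and that
each buffer dominates its walk. So $B_{i,t}\to\infty$.

2) Put $u=p^{1+\eta}$ and $m=\eta\Lambda/J$. In a slot where at most $m$
links of the core $S$ are idle, a link in $S$ succeeds only if
$U_{i,n}\le u$. It therefore suffices to show that, for large $n$, more
than $m$ links are idle with probability $o(p)$. By monotonicity we may
take $K=K_0$.

Let $\widetilde B_i$, $i\in S$, be independent stationary buffers of size
$K_0$ with the same arrivals, served when $U_{i,n}\le u$. Detailed balance
gives $\Pq(\widetilde B_i=K_0)=(1-p)b^{K_0}\Pq(\widetilde B_i=0)$, where
$b=p(1-u)/((1-p)u)\ge p^{-\eta}$. Hence
$\Pq(\widetilde B_i=0)\le2p^{\eta K_0}$, and at a given time more than $m$
of these buffers are empty with probability at most
\[
 4^{|S|}p^{\eta K_0m}\le4^{|S|}p^{2C_0\Lambda}.
\]

Call a window of $\tau_0=\lceil p^{-1-\eta/2}\rceil$ slots \emph{filling}
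if every $i\in S$ has an arrival in its first slot, at least $K_0$
arrivals in all, and $U_{i,n}>u$ throughout. This has probability at least
$p^{|S|}/2$. After a filling window all buffers in $S$ are full. From then
on $B_i\ge\widetilde B_i$ for $i\in S$, as long as at most $m$ of the
$\widetilde B_i$ are empty. We apply this to the last
$\lceil p^{-|S|-1}\rceil$ disjoint windows before slot $n$. The probability
of more than $m$ idle links is at most
\[
 e^{-1/(2p)}+\tau_0\lceil p^{-|S|-1}\rceil\,4^{|S|}p^{2C_0\Lambda}=o(p).
\]

3) The busy links in $S$ include those of a system on $S$ alone with
$K=1$, in which the success probability with $k$ busy links is
$u_k=\exp\{-(J-\eps)(k-\eps N)^+\}$. In that system $k$ is a Markov chain
which can reach $N$ in one step from any state. It therefore converges to
a stationary law $\pi$.

Let $k_0=\lceil2\eps N\rceil$. From a state $k$ with $k_0\le k<N$ the chain
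moves up with probability at least $p(1-Nu_k)\ge p/2$. From $j>k$ it
enters $[0,k]$ with probability at most
$(Nu_j)^{j-k}\le\prod_{l=k+1}^jNu_l$. Equating the flows across the cut
above $k$,
\[
 \frac p2\,\pi_k\le\sum_{j>k}\pi_j\prod_{l=k+1}^jNu_l .
\]
Downward induction gives $\pi_k\le R_k:=\prod_{l=k+1}^N(2N^2u_l/p)$ for
$k\ge k_0$. The chain leaves $[0,k_0)$ with probability at least $p^{k_0}$,
so in the same way $\pi[0,k_0)\le p^{-k_0}R_{k_0-1}$. For $k_0-1\le k<N$,
\[
 \frac{-\ln R_k}{N-k}\ge(J-\eps)\Big(\frac12-\eps\Big)N-\Lambda-\ln(2N^2)
 \ge cN,
\]
where $c=c(\eta,J)>0$, provided $\eps$ and then $p$ are small. Since
$p^{-k_0}\le e^{2\eps JN^2}$, we get $\pi[0,3N/4]\le e^{-cN^2/8}=o(p)$ for
small $\eps$. In the remaining states $u_k\le p^{5/4}$. Thus each link in
$S$ has throughput $o(p)$.
\end{proof}

\subsection{Links away from cores}

A finite set $\Gamma$ of links is \emph{$\theta$-free} if every nonempty
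$S\subset\Gamma$ contains a link $i$ with $J_i(S\cup\Gamma^c)\le\theta$.
The identity of this link changes with the busy set, so we follow the
total backlog $Y_n=\sum_{i\in\Gamma}B_{i,n}$.

\begin{lemma}\label{lem:free}
If $\Gamma$ is $\theta$-free and $\rho=|\Gamma|pe^\theta\le1/8$, then
\[
 \limsup_{n\to\infty}\Pq(Y_n\ge k)\le8e^\theta(4\rho)^k,\quad k\ge0 .
\]
For $K=\infty$, all links in $\Gamma$ are stable.
\end{lemma}

\begin{proof}
Put $u=e^{-\theta}$ and $s=1/(4\rho)\ge2$. Condition on the past and on the
arrivals in slot $n$. Either no link in $\Gamma$ is busy and $Y_n=0$, or
some busy link in $\Gamma$ succeeds with probability at least $u$.
Averaging over the arrivals,
\[
 \Eq s^{Y_n}\le1+e^{|\Gamma|ps}(1-u/2)\,\Eq s^{Y_{n-1}}
 \le1+e^{-u/4}\,\Eq s^{Y_{n-1}}.
\]
So $\limsup\Eq s^{Y_n}\le8/u$, and Markov's inequality applies.
\end{proof}

\begin{remark}
In a network of $N$ links, let $\theta_i$ be the largest $\theta$ for
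which $i$ lies in a $\theta$-core. The set
$\{j:\theta_j\le\theta_i\}$ is $\theta_i$-free. So for $K=\infty$, link
$i$ is stable if $p\le e^{-\theta_i}/(8N)$ and unstable if
$p>e^{-\theta_i}$.
\end{remark}

For the infinite network, call link $i$ \emph{$(\theta,\eps)$-good} if
$r_i\le\theta$ and $i$ belongs to a $\theta$-free set $\Gamma$ with
$|\Gamma|\le\theta^2$ and $J_i(\Gamma^c)\le\eps\theta$. Other links are
\emph{bad}.

\begin{lemma}\label{lem:good}
Fix $\eps\in(0,1/4)$. Put $\theta=(1-\eps)\Lambda$,
$\tau=\lceil p^{-2\eps}\rceil$ and $\omega=\exp(-\Lambda^{4/3})$. For small
$p$, a $(\theta,\eps)$-good link $i$ is stable if $K=\infty$, and for
$K<\infty$
\begin{equation}\label{eq:goodloss}
 \ell_i\le\omega+\tau W_i\big((2p\tau)^{K+1}+\omega\big)
 +\tau\sum_{j\ \mathrm{bad}}J_{ij}.
\end{equation}
\end{lemma}

\begin{proof}
Lemma \ref{lem:free} applies with $\rho\le\Lambda^2p^\eps$ and gives
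stability. Let $L_{i,n}$ be the event that $B_{i,t}>0$ for all
$t\in[n-\tau,n]$. We first show that
\begin{equation}\label{eq:long}
 \limsup_{n\to\infty}\Pq(L_{i,n})\le\omega\quad\text{for good } i .
\end{equation}
Let $k=\lceil\sqrt\Lambda\rceil$ and let $n$ be large. By Lemma
\ref{lem:free} and union bounds, the following hold outside an event of
probability $\exp(-\eps\Lambda^{3/2}/2)$. Throughout $[n-\tau,n]$ we have
$Y_t<k$, each of these slots brings fewer than $k$ arrivals to $\Gamma$,
and together they bring fewer than $k$ arrivals to $i$. Then
$J_i(\Qc_t)\le2kJ+\eps\theta\le3\eps\Lambda/2$ for $t\in(n-\tau,n]$, and
link $i$ has fewer than $2k$ successes in these slots. On $L_{i,n}$ it
follows that fewer than $2k$ of the $\tau$ variables $U_{i,t}$ are below
$p^{3\eps/2}$. This has probability at most $\exp(-p^{-\eps/2}/8)$, which
proves (\ref{eq:long}).

The same process can be realized with independent marks
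$\chi_{ij,t}\sim\mathrm{Bin}(1,1-e^{-J_{ij}})$, by letting a busy link $i$
fail exactly when $\chi_{ij,t}=1$ for some busy $j$. Suppose that
$B_{i,n}=K$ and $L_{i,n}$ does not occur. Then $i$ had at least $K$
arrivals in $(n-\tau,n]$ and failed in some slot $t$ of this interval.
So $\chi_{ij,t}=1$ for a busy link $j\ne i$. Either $j$ had an arrival in
$[t-\tau,t]$, or $L_{j,t-1}$ occurs.

For given $(j,t)$, the first case has probability at most
$(p\tau)^KJ_{ij}\cdot2p\tau$ and the second at most
$J_{ij}\Pq(L_{j,t-1})$, by independence. Sum over $j$ and $t$, use
(\ref{eq:long}) for $i$ and the good $j$, and let $n\to\infty$ by dominated
convergence.
\end{proof}

\section{The probability of a core}

We now estimate
$\Pi(\theta,\eps)=\Pb^0(\text{link $0$ is not $(\theta,\eps)$-good})$ as
$\theta\to\infty$, and construct cores with matching probability. Note
that $\Pi$ is nonincreasing in $\eps$. By \emph{scaled units} we mean that
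$\sqrt\theta$ is the unit of length. In these units the base stations have
intensity $\theta$, the anchors have intensity $\lambda\theta$, and the
length $\kappa^{1/\beta}$ tends to zero.

\subsection{Localization}

\begin{lemma}\label{lem:local}
Fix $\eps\in(0,1/4)$ and use scaled units. There is $C$ such that for
large $\theta$ and $1\le M\le\ln^2\theta$,
\[
 \Pi(\theta,\eps)\le e^{-M\theta}+\Pb^0(E_M).
\]
Here $E_M$ is the event that there is a $(1-\eps)\theta$-core of at most
$CM^C\theta$ links, all anchored in $D(0,CM^C)$ and of length at most
$C\sqrt M$. Moreover $\Pb^0(W_0>\theta)\le e^{-c\theta}$ for some $c>0$.
\end{lemma}

\begin{proof}
By Poisson tail bounds there is $C_1$ such that the following hold with
probability at least $1-e^{-2M\theta}$.

(i) Each point of $D(0,\theta)$ is within $C_1\sqrt M$ of a base station,
and each unit grid square meeting $D(0,\theta)$ has at most $C_1M\theta$
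anchors.

(ii) For each integer $s\ge\theta/4$, the disc $D(0,s)$ has at most twice
its mean number of anchors, and each of its points is within $s/10$ of a
base station.

By (ii), every link has $r_j\le\max(|y_j|,\theta/4)/9$. Hence links with
$|z_j|\le\theta/2$ have $r_j\le C_1\sqrt M$, and the others have
$|x_j|\ge8|z_j|/9$. Let $|z_i|\le\theta/10$. By (\ref{eq:decay}), the links
anchored outside $D(z_i,R)$ contribute at most
\[
 C'M^{1+\beta/2}\,\theta\,(R^{2-\beta}+\theta^{2-\beta})
\]
to $W_i$. We take $R=C_2M^{(\beta+2)/(2\beta-4)}$, with $C_2$ so large that
this is at most $\eps\theta$ and $R\ge C_1\sqrt M$.

Call a square in a grid of mesh $\delta$ \emph{exceptional} if it has no
base station or more than $2\lambda\delta^2\theta$ anchors. Suppose that no
exceptional square meets $D(z_i,2R)$. Then all links anchored in
$D(z_i,R)$ have length at most $2\delta$. By (\ref{eq:decay}) they
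contribute at most $C_3\delta^2\theta$ to $W_i$, with $C_3$ independent of
$\delta$. Fix $\delta<1$ with $C_3\delta^2\le1/2$. Then $W_i\le\theta$.

Squares are exceptional independently, with probability at most
$e^{-c'\theta}$. With $M=1$ this proves the bound for $W_0$. It also shows
that, with probability at least $1-e^{-2M\theta}$, at most $C_4M$
exceptional squares meet $D(0,\theta)$. Then for some $k\le2C_4M$ the
annulus $10kR\le|z|<10(k+1)R$ meets none of them. Let $\Gamma$ be the set
of links anchored in $D(0,(10k+5)R)$. The radius is bounded by a power of
$\ln\theta$, and $|\Gamma|\le CM^C\theta\le\theta^2$.

Links of $\Gamma$ anchored within $R$ of the boundary have $W_i\le\theta$.
The others, including link $0$, have $J_i(\Gamma^c)\le\eps\theta$. So if
link $0$ is bad, then $\Gamma$ is not $\theta$-free, and some nonempty
$S\subset\Gamma$ has $J_i(S\cup\Gamma^c)>\theta$ for all $i\in S$. These
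links have $W_i>\theta$, hence $J_i(\Gamma^c)\le\eps\theta$. Thus $S$ is a
$(1-\eps)\theta$-core.
\end{proof}

We say that \emph{cores have rate $\Psi$} if both of the following hold.
\begin{itemize}
\item[(U)] For every $\eps>0$,
$\Pi(\theta,\eps)\le e^{-(1-o(1))\Psi(\theta)}$.
\item[(L)] For every $\eta>0$ there is $C$ such that, for large $\theta$, a
given disc of radius $C\sqrt\theta$ contains the anchors of a
$\theta$-core of at most $C\theta$ links with probability at least
$e^{-(1+\eta)\Psi(\theta)}$. For disjoint discs these events dominate
independent trials with that success probability.
\end{itemize}

\subsection{One link per cell}

We use the theorem of Valtr \cite{V1995}: $m$ independent uniform points
in a square are in convex position with probability
\begin{equation}\label{eq:valtr}
 v_m=\binom{2m-2}{m-1}^2\frac1{(m!)^2}=e^{-2m\ln m+O(m)} .
\end{equation}

\begin{lemma}\label{lem:single}
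In the single-link model, cores have rate
$\Psi(\theta)=(c_\kappa/J)\,\theta\ln\theta$, where $c_0=2$ and
$c_\kappa=1$ for $\kappa>0$.
\end{lemma}

\begin{proof}
(U) Apply Lemma \ref{lem:local} with $M=\ln^2\theta$ and return to the
original units. On $E_M$ there is a $(1-\eps)\theta$-core $S$, anchored in
$D(0,\theta)$, with lengths at most $C\sqrt\theta\ln\theta$. Let $i$ be its
shortest link. We sort the base stations of $S$ into classes.

Suppose first that $\kappa=0$ or $r_i\ge1$. Choose $r\in2^{\mathbb Z}$ with
$r\le r_i<2r$. For $j\in S$ let $D_j$ be the disc of radius $r$ inside
$D(y_j,r_j)$ which has $x_j$ on its boundary. It contains no base station.
Choose $o_j\in(r/2)\mathbb Z^2$ within $r/2$ of its center, and let the
classes be the sets $\{x_j:o_j=o\}$.

The class of $o$ lies in the annulus $r/2\le|x-o|\le3r/2$. Since
$o\in D_j$, inversion in the circle $|x-o|=r$ maps the complement of $D_j$
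into a closed disc, and maps $x_j$ to its boundary. Hence \emph{the
inverted class is in convex position}.

Put $m=\lceil\theta/\ln\theta\rceil$. Call $m$ base stations other than
$x_0$ a \emph{group} if they lie in such an annulus and are in convex
position after its inversion. The inversion maps the annulus into a square
of side $4r$, with Jacobian bounded below. So the expected number of
groups is at most
\[
 \sum_{r}\frac{C\theta^2}{r^2}\,\frac{(Cr^2)^m}{m!}\,v_m
 \le\theta^{-(2-o(1))m},
\]
where the sum is over dyadic $r\le C\sqrt\theta\ln\theta$ and the first
factor counts the choices of $o$.

If $\kappa>0$ and $r_i<1$, let the classes be given by unit grid squares.
Accordingly, for $\kappa>0$ we also count as a group any $m$ base stations
other than $x_0$ in one unit square meeting $D(0,\theta)$. The expected
number of these is at most $C\theta^2/m!=\theta^{-(1-o(1))m}$. For every
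$\kappa$, the expected number of groups is thus
$g\le\theta^{-(c_\kappa-o(1))m}$.

In both cases (\ref{eq:decay}) shows that the largest values of $J_{ij}$
in the different classes have a bounded sum. Remove link $0$, split each
class into groups, and discard the remainders. This reduces $J_i(S)$ by
$O(m)=o(\theta)$. Since $J_{ij}\le J$, there remain at least
$k=\lceil(1-2\eps)\theta/(Jm)\rceil$ disjoint groups. The multivariate Mecke
formula gives
\[
 \Pb^0(E_M)\le g^k\le\exp\{-(1-2\eps-o(1))\Psi(\theta)\}.
\]
As $\eps$ may be decreased at will, (U) follows.

(L) Let $N=\lceil(1+\eta/2)\theta/J\rceil$. It suffices to produce $N$
links whose mutual weights are all close to $J$. For $\kappa>0$, take $N$
base stations in a disc of small fixed radius $\delta$. This has
probability $e^{-N\ln N+O(N)}$, and $a(r+2\delta)/a(r)\to1$ uniformly in
$r$ as $\delta\to0$.

For $\kappa=0$ use scaled units. Require that $D(0,1)$ contains exactly $N$
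base stations, all in $[-\delta,\delta]^2$ and in convex position, where
$\delta<1/6$. By (\ref{eq:valtr}) this has probability
$e^{-2N\ln N+O(N)}$. The cell of each such $x_i$ contains the point at
distance $1/3$ along an outward normal of the convex hull. Shrink the cell
by the factor $1/4$ towards its point farthest from $x_i$. By convexity
the image lies in the cell, and it is at distance at least $1/6$ from
$x_i$. So, given all base stations, the $N$ links all have length at least
$1/6$ with probability at least $16^{-N}$. Then
$J_{ij}\ge\ln(1+T(1+18\delta)^{-\beta})$ for $i\ne j$.

Base stations in disjoint discs are independent, and the users are
conditionally independent. This gives the last part of (L).
\end{proof}

\subsection{Several links per cell}

Here a core is cheaper, since a few adjacent base stations may serve many
users. We describe its shape in scaled units by a measure on pairs (user,
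base station). A \emph{design} is a nonzero finite measure $\nu$ with
compact support in $\{(y,x)\in\R^2\times\R^2:y\ne x\}$, such that
$|y-x|\le|y-x'|$ for all $(y,x),(y',x')\in\supp\nu$. Its level is
\[
 L(\nu)=\min_{(y,x)\in\supp\nu}
 \int\ln\Big(1+T\frac{|y-x|^\beta}{|y-x'|^\beta}\Big)\,\nu(dy',dx').
\]
The region which must be free of base stations is
\[
 V(\nu)=\bigcup_{(y,x)\in\supp\nu}D(y,|y-x|).
\]
If the $y$-marginal of $\nu$ has a density $f$, the cost of providing the
users is $H(\nu)=w\int h(f/w)\,dy$, where $h(t)=t\ln t-t+1$ for $t\ge1$ and
$h(t)=0$ for $t<1$. Otherwise $H(\nu)=\infty$. By the usual duality for
Poisson entropy,
\begin{equation}\label{eq:dual}
 H(\nu)=\sup_{\phi\ge0}\Big\{\int\phi(y)\,d\nu-w\int(e^{\phi}-1)\,dy\Big\}.
\end{equation}
The supremum is the same over bounded measurable and over continuous
functions of compact support. We define
\begin{equation}\label{eq:alpha}
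 \alpha=\alpha(T,\beta,w)=\inf_\nu\frac{|V(\nu)|+H(\nu)}{L(\nu)}.
\end{equation}
Dilating a design by $t$ and multiplying its mass by $t^2$ multiplies $L$,
$|V|$ and $H$ by $t^2$. So we may always take $L(\nu)=1$.

\begin{lemma}\label{lem:alpha}
We have $0<\alpha_-\le\alpha\le\alpha_+$, where
\[
 \alpha_+=\frac{\ln(1+4/w)}{\ln(1+T)}
\]
and $\alpha_-$ is the root $s$ of
\begin{equation}\label{eq:root}
 \frac{(1+T)^s-1}4+2\int_0^1\frac{(1+Tt^\beta)^s-1}{(1+t)^3}\,dt=\frac1w .
\end{equation}
In particular $\alpha\to\alpha_+$ as $\beta\to\infty$.
\end{lemma}

\begin{proof}
Consider the \emph{one-site design} with $x=0$ and mass $1/J$ spread
uniformly over a disc of area $A$ centered at $0$, from which a small
central disc is removed. It has level $1$, and $|V|\le4A$. Take
$A=1/(J(w+4))$. As the removed disc shrinks, $|V|+H$ tends to
$4A+wA\,h(1+4/w)=\alpha_+$.

Now let $\nu$ be any design of level $1$. Integrate the inequality in the
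definition of $L$ with respect to $\nu$. By Fubini's theorem, some base
station position $x'$ of the design satisfies
\[
 \int\ln(1+Tk(y)^\beta)\,d\nu\ge1 .
\]
Here $k(y)=|y-x|/|y-x'|\le1$ if $(y,x)\in\supp\nu$ for some $x$, and
$k(y)=0$ otherwise. If $k(y)>t$, then $x'+(1+t)(y-x')\in V(\nu)$. Hence
$|\{k>t\}|\le|V(\nu)|/(1+t)^2$. For $\phi=\alpha_-\ln(1+Tk^\beta)$ we get
\[
 \int(e^\phi-1)\,dy\le|V(\nu)|\int_0^1
 \frac{d(1+Tt^\beta)^{\alpha_-}}{(1+t)^2}=\frac{|V(\nu)|}w,
\]
by partial integration and (\ref{eq:root}). Thus (\ref{eq:dual}) gives
$H(\nu)\ge\alpha_--|V(\nu)|$.
\end{proof}

\begin{lemma}\label{lem:multi}
In the multi-link model, cores have rate $\Psi(\theta)=\alpha\theta$, for
every $\kappa\ge0$. Moreover, given $\eta,\eps>0$ there is $C$ such that,
for small $p$, a set $S$ as in Lemma \ref{lem:core}, part 3, is anchored in
$D(0,C\sqrt\Lambda)$ with probability at least $p^{(2+3\eta)\alpha_+}$.
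\end{lemma}

\begin{proof}
We use scaled units throughout.

(U) Apply Lemma \ref{lem:local} with $M=\alpha+1$. On $E_M$ there is a
$(1-\eps)\theta$-core $S$ of at most $C\theta$ links, with all users and
base stations in $D(0,C)$, for a new constant $C$.

We first remove the links shorter than a small $\delta$. By
(\ref{eq:decay}) there is $A$, independent of $\delta$, such that for large
$\theta$ and $r_i<\delta$ the links $j\in S$ with $|y_i-x_j|>A\delta$
contribute at most $\theta/2$ to $J_i(S)$. So for each short link $i\in S$,
at least $\theta/(4J)$ links of $S$ have their base station within
$A\delta$ of $y_i$. A family of short links whose users are more than
$2A\delta$ apart therefore has at most $4JC$ members. Hence the users of
all short links are covered by $4JC$ discs of radius $3A\delta$.

Fix $\delta$ so small that, with probability at least $1-e^{-M\theta}$, no
disc of this radius centered in $D(0,C)$ contains more than
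$\eps\theta/(4J^2C)$ users. Removing the short links then leaves a
$(1-2\eps)\theta$-core $S'$. On $S'$ the weights differ from those for
$\kappa=0$ by $o(1)$, uniformly. So the measure
$\theta^{-1}\sum_{i\in S'}\delta_{(y_i,x_i)}$ belongs to the set
$\mathcal K$ of designs with mass at most $C$, level at least $1-3\eps$,
and support in $\{|y|,|x|\le C,\ |y-x|\ge\delta\}$.

If $\nu_n\to\nu$ weakly, every point of $\supp\nu$ is a limit of points of
$\supp\nu_n$. It follows that $\mathcal K$ is weakly compact. For
$\nu\in\mathcal K$, choose a compact $F\subset V(\nu)$, a continuous
$\phi\ge0$ and $b<\int\phi\,d\nu$ such that
\[
 |F|+b-w\int(e^\phi-1)\,dy\ge(1-4\eps)\alpha .
\]
All $\nu'$ in a neighborhood of $\nu$ satisfy $F\subset V(\nu')$ and
$\int\phi\,d\nu'>b$. If the measure of $S'$ lies in this neighborhood,
then $F$ contains no base station, and the sum of $\phi$ over all users
exceeds $b\theta$. The two events are independent. By the exponential
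Markov inequality their joint probability is
$O(e^{-(1-4\eps)\alpha\theta})$. Finitely many neighborhoods cover
$\mathcal K$, and decreasing $\eps$ gives (U).

(L) Let $\nu$ be a design of level $1$ with $H(\nu)<\infty$. Write
$V=V(\nu)$, and let $X$ be the compact set of base station positions in
its support. Lebesgue almost every point has a unique nearest point in
$X$. Fix a small $\zeta>0$. Let $\Sigma$ be the set of $(y,x)\in\supp\nu$
such that
\[
 x'\in X,\ |y-x'|\le|y-x|+10\delta\ \Longrightarrow\ |x'-x|<\zeta .
\]
By uniqueness and compactness we can fix $\delta<\zeta/10$ with
$\nu(\Sigma^c)\le\zeta$.

Since links in one cell do not interfere, we spread the users over many
cells. Take a finite $\delta$-net of $X$, and replace each of its points by
the vertices of a regular $m$-gon of radius $\delta$ around it. Each
Voronoi cell of the resulting set $X'$ lies in a wedge of angle $2\pi/m$.
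The $y$-marginal of $\nu$ has a density, so for large $m$ each closed cell
has mass less than $\zeta$. Now choose $\delta'<\delta$ so small that the
discs $D(x',\delta')$, $x'\in X'$, are disjoint, and that the same mass
bound holds for the $\delta'$-neighborhoods of the cells when each point
of $X'$ is moved within its disc.

Let $V'$ be the $\zeta$-neighborhood of $V$. For the squares $q$ of a grid
of mesh $\delta'/2$ put $\nu_q=\nu(\Sigma\cap\{y\in q\})$. We require that
\begin{itemize}
\item $V'$ contains exactly one base station in each disc $D(x',\delta')$,
and no others;
\item each square $q$ contains at least $\lceil\theta\nu_q\rceil$ users.
\end{itemize}
By Stirling's formula, and since $h$ is convex and nondecreasing, this has
probability at least
\begin{equation}\label{eq:plant}
 \exp\{-\theta(|V'|+H(\nu))-o(\theta)\}.
\end{equation}
The set $V$ is a union of discs with radii bounded below, so $\partial V$
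has no Lebesgue density point. Hence $|V'|\to|V|$ as $\zeta\to0$.

Let $S$ consist of $\lceil\theta\nu_q\rceil$ users from each $q$. Let
$i\in S$, and let $(y,x)\in\Sigma$ have $y$ in the same square as $y_i$.
Some base station in $V'$ is within $|y-x|+4\delta$ of $y_i$, while those
outside $V'$ are at distance at least $|y-x|+\zeta-\delta$. So $x_i$ is
within $3\delta$ of some $x'\in X$ with $|y-x'|\le|y-x|+8\delta$. By the
definition of $\Sigma$, $|x_i-x|\le2\zeta$. Also, for large $\theta$ no base
station serves more than $2\zeta\theta$ links of $S$.

The integrand in $L(\nu)$ is uniformly continuous near the support, and
the weights are smallest for $\kappa=0$. It follows that
$J_i(S)\ge(1-\eps(\zeta))\theta$ for all $i\in S$, where $\eps(\zeta)\to0$
as $\zeta\to0$. The event used depends only on the points in a bounded
region. Choosing $\nu$ nearly optimal and $\zeta$ small, and replacing
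$\theta$ by $\theta/(1-\eps(\zeta))$, we obtain (L).

For the last claim, apply the construction to a one-site design of cost
close to $\alpha_+$, with $\theta=(2+2\eta)\Lambda$. Then
$|S|\ge(1/J-\zeta)\theta$, all its base stations are within $2\zeta$ of the
origin, and its users are bounded away from the origin. For small $\zeta$
the set $S$ has the required properties, and (\ref{eq:plant}) gives the
probability.
\end{proof}

\section{Loss exponents and critical data rate}

It remains to combine the two preceding sections. Let $\Psi$ be the rate
found in Lemma \ref{lem:single} or Lemma \ref{lem:multi}.

\begin{lemma}\label{lem:average}
In both models $\Punst(p)=e^{-(1+o(1))\Psi(\Lambda)}$ as $p\to0$. For each
$\eta\in(0,1)$ there is $K_0$ such that for small $p$, uniformly in $K$,
\begin{align}
 \Ploss&\le\big(p^{K+1}+e^{-\Psi(\Lambda)}\big)^{1-\eta},
   &&1\le K\le\infty,\label{eq:up}\\
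 \Ploss&\ge p^{(1+\eta)(K+1)},&&1\le K<\infty,\label{eq:low1}\\
 \Ploss&\ge e^{-(1+\eta)\Psi(\Lambda)},&&K_0\le K\le\infty.\label{eq:low2}
\end{align}
\end{lemma}

\begin{proof}
Take $\eps,\theta,\tau,\omega$ as in Lemma \ref{lem:good} and write
$\Pi=\Pi(\theta,\eps)$. For $K=\infty$ we have $\Ploss\le\Punst\le\Pi$, and
(U) gives the upper bounds.

For $K<\infty$ we average (\ref{eq:goodloss}). A good link has
$r_i\le\theta$ and $W_i\le J\theta^2+\theta$. By the mass transport
principle,
\[
 \E^0\sum_{j\ \mathrm{bad}}J_{0j}\1_{\{r_0\le\theta\}}
 =\E^0\Big[\1_{\{0\ \mathrm{bad}\}}\sum_iJ_{i0}\1_{\{r_i\le\theta\}}\Big].
\]
By (\ref{eq:decay}) the inner sum is at most
$C\sum_{i\ne0}(1+|z_i-x_0|/\theta)^{-\beta}$. In both models the anchors
$z_i$, $i\ne0$, form a Poisson process independent of $x_0$. So this sum
has $L^{1/\eps}$-norm $O(\theta^2)$, and by H\"older's inequality the
expectation is $O(\theta^2\Pi^{1-\eps})$. For small $p$ we obtain
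\[
 \Ploss\le p^{-3\eps}\big(p^{(1-3\eps)(K+1)}+\Pi^{1-\eps}+\omega\big).
\]
Since $\Psi(\Lambda)=o(\Lambda^{4/3})$ and $\Psi(\Lambda)/\Lambda$ is bounded
below, (\ref{eq:up}) follows from (U) with $\eps$ small.

For some $c>0$ there is, with positive Palm probability, a link $j$ with
$1-e^{-J_{0j}}\ge c$ and $1-e^{-J_{j0}}\ge c$. Suppose that $j$ has an
arrival in some slot. Suppose also that in this and the next $K-1$ slots,
link $0$ has an arrival and $\chi_{0j,t}=\chi_{j0,t}=1$. Then buffer $0$ is
full. So $\ell_0\ge p^{K+1}c^{2K}$, which gives (\ref{eq:low1}).

Finally, suppose that a disc of area $A$ contains, with probability
$\varpi$, the anchor of a link with a given translation invariant property.
By Campbell's formula, link $0$ has that property with $\Pb^0$-probability
at least $\varpi/(\lambda A)$. We apply this to (L), where $A=O(\Lambda)$.
Part 1 of Lemma \ref{lem:core}, with $\theta=\Lambda+1$, gives the lower
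bound for $\Punst$. Part 2, with $\theta=(1+\eta/2)\Lambda$, gives
(\ref{eq:low2}).
\end{proof}

We state the main results in terms of the loss exponent
\[
 \gamma(p,K)=\ln\Ploss(p,K)/\ln p .
\]
Both concern the planar network without noise, for arbitrary fixed $T>0$,
$\beta>2$ and $\kappa\ge0$.

\begin{theorem}\label{thm:single}
In the single-link model, as $p\to0$,
\[
 \gamma(p,K)=(1+o(1))\min\Big\{K+1,\
 \frac{c_\kappa\ln\ln(1/p)}{\ln(1+T)}\Big\}
\]
uniformly in $1\le K\le\infty$, where $c_0=2$ and $c_\kappa=1$ for
$\kappa>0$. Moreover $\ln\Punst(p)\sim\ln\Ploss(p,\infty)$.
\end{theorem}

\begin{proof}
The second term of the minimum is $\Psi(\Lambda)/\Lambda$, by Lemma
\ref{lem:single}. For small $p$ it exceeds $K_0+1$. So whichever term is
smaller, Lemma \ref{lem:average} provides matching bounds.
\end{proof}

\begin{theorem}\label{thm:multi}
In the multi-link model, with $\alpha$ defined by (\ref{eq:alpha}),
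\[
 \Punst(p)=p^{\alpha+o(1)},\quad\Ploss(p,\infty)=p^{\alpha+o(1)},
 \quad p\to0 .
\]
For every $\delta>0$ there are $K_0$ and $p_0>0$ such that for $p<p_0$,
\[
 |\gamma(p,K)-\alpha|\le\delta,\quad K_0\le K\le\infty,
\]
and, for all $1\le K\le\infty$,
\[
 \min(K+1,\alpha)-\delta\le\gamma(p,K)\le\min(K+1,2\alpha_+)+\delta .
\]
In particular $\gamma(p,K)\to K+1$ if $K+1\le\alpha$.
\end{theorem}

\begin{proof}
The bound $\gamma\le2\alpha_++\delta$ follows from part 3 of Lemma
\ref{lem:core}, the last claim of Lemma \ref{lem:multi}, and Campbell's
formula as above. The rest is Lemma \ref{lem:average} with
$\Psi(\Lambda)=\alpha\Lambda$.
\end{proof}

The theorems determine the $\epsilon$-stability region on the logarithmic
scale, and also what replaces the critical rate $p_c$. For $K=\infty$ let
$p_\epsilon=\sup\{p:\Punst(p)\le\epsilon\}$. Let $p_c(n)$ be the supremum of
the rates at which all links anchored in $[0,\sqrt n]^2$ are stable.

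\begin{corollary}\label{cor:pc}
As $n\to\infty$, both $\ln(1/p_{1/n})$ and, in probability,
$\ln(1/p_c(n))$ are asymptotic to
\[
 \frac{\ln(1+T)}{c_\kappa}\,\frac{\ln n}{\ln\ln n}
 \qquad\text{and}\qquad\frac{\ln n}\alpha
\]
in the single-link and the multi-link model, respectively.
\end{corollary}

\begin{proof}
The two expressions are asymptotic to $\Psi^{-1}(\ln n)$, and stability is
monotone in $p$. The claim for $p_{1/n}$ follows from Lemma
\ref{lem:average}. If $\Psi(\Lambda)=(1+\delta)\ln n$, the expected number
$\lambda n\Punst(p)$ of unstable links in the square tends to zero. If
$\Psi(\Lambda)=(1-\delta)\ln n$, the square contains $n^{1-o(1)}$ disjoint
discs as in (L), each holding a $(\Lambda+1)$-core with probability at
least $n^{-1+\delta/2}$. With probability tending to one some disc does,
and Lemma \ref{lem:core} applies.
\end{proof}

\section{Analysis of some cases}

\subsection{Comparison with saturated and independent interferers}

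Consider the single-link model with $K=\infty$. If all interferers are
treated as permanently busy, the unstable fraction becomes
$\Pb^0(W_0\ge\Lambda)$. This is at least a fixed power of $p$. Indeed, with
probability $e^{-O(\theta)}$ there is no other base station within
$\sqrt\theta$ of $x_0$, there are at least $\theta$ within $2\sqrt\theta$,
and $r_0\ge\sqrt\theta/4$. Then $W_0\ge\theta\ln(1+9^{-\beta}T)$.

If the interferers are instead treated as independently busy with
probability $q=O(p)$, then Jensen's inequality gives link $0$ a success
probability of at least $e^{-qW_0}$. By Lemma \ref{lem:local} the predicted
unstable fraction is at most $e^{-c/p}$.

Theorem \ref{thm:single} shows that neither prediction has the correct
order, even on the logarithmic scale. It also identifies the useful buffer
size: the exponent stops improving, to first order, at
$K=c_\kappa\ln\ln(1/p)/\ln(1+T)$. This size does not depend on $\beta$.

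\subsection{Retransmission versus pure loss}

In the pure-loss system, denoted by $K=0$, each packet is sent once. Links
are then busy independently with probability $p$, so
$\Ploss(p,0)\le p\,\E^0W_0$. The mean is finite by Lemma \ref{lem:local}.
Since $2\alpha_+<1$ exactly when $(1+4/w)^2<1+T$, Theorem \ref{thm:multi}
has the following consequence.

\begin{corollary}\label{cor:harm}
In the multi-link model with $(1+4/w)^2<1+T$,
\[
 \inf_{1\le K\le\infty}\frac{\Ploss(p,K)}{\Ploss(p,0)}\to\infty,
 \quad p\to0 .
\]
\end{corollary}

The condition holds for the values $T=1$, $\beta=4$, $w=10$ used in
\cite[Section IV-D]{KM2023}. For these, $\alpha_+=0.485\ldots$ At $s=0.37$
the left side of (\ref{eq:root}) is less than $0.099$, because
$(1+t^4)^s-1\le st^4$ and $\int_0^1t^4(1+t)^{-3}dt=6\ln2-33/8$. Hence
\[
 0.37<\alpha<0.49 .
\]
For $\kappa=0$ and no noise, the mean-field model gives
$p_c=1/(1+5\pi/2)\approx0.11$ and no loss below this rate when $K=\infty$.
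In the static network the loss exceeds $\sqrt p$ for all small $p$, and
$p_c(n)$ decays faster than $n^{-2}$ in probability.

\subsection{Background noise}

The absence of noise matters for these asymptotics. Noise multiplies the
success probability by $e^{-c(\kappa+r_i^\beta)}$, so links longer than a
multiple of $\Lambda^{1/\beta}$ are unstable without any interference. Such
links have probability $\exp(-O(\Lambda^{2/\beta}))$ and eventually
outnumber those in cores. Our results describe the loss which remains when
transmit power is no constraint.

\end{document}
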